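# Optimal Quantum Filtering and Smoothing of Symmetric Binary Markov Signals, and Dolinar-Type Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolinar's receiver reaches the quantum limit for deciding between two known coherent waveforms. We consider a bit that keeps flipping while it is observed: a symmetric binary Markov chain whose symbols select pure states, or a symmetric random telegraph signal that selects the amplitude of noiseless coherent light. The hypotheses are then mixed states, in general of unbounded rank. We find the exact minimum error probability, over all quantum measurements, for the value of the bit at any instant.

For filtering, an ideal Dolinar-type receiver with one bit of memory is quantum-optimal at all times simultaneously, under every objective that is convex relative to the Bhattacharyya parameter. For an unbiased initial bit this holds in a limit. For smoothing, we express the Helstrom bound through a forward-backward recursion, and evaluate it in closed form in the steady state. We prove that receivers without quantum memory stay bounded away from this steady-state value.

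## I. Introduction

Suppose that a bit $X\in\{\pm1\}$ is encoded in a quantum system, and let $\rho^\pm$ be the two states, multiplied by their prior probabilities. The smallest error probability is the Helstrom bound [1]
$$
p_e=\frac{1-D}{2},\qquad D=\|\rho^+-\rho^-\|_1 .\tag{1}
$$
For two pure states this bound is explicit, and simple detectors attain it. Dolinar [2] attained it for coherent waveforms using a photon counter, a local oscillator and feedback. Adaptive measurements of single systems attain it for pure product states [3], [4]. Katz, Samorodnitsky and Kochman [5] traced Dolinar's result to the Bhattacharyya parameter of the posterior, which his receiver makes both minimal and deterministic. The receiver is therefore optimal for all objectives that are convex in this parameter. They asked whether such results extend to mixed states or to more than two states.

Much of the available evidence is negative. Local measurements fall short of (1) for copies of mixed states [6], and numerical bounds show that Dolinar-type receivers are suboptimal for some ternary constellations [7]. Quantum message passing decides bits optimally for pure states on trees [8], but its extension to mixed states is suboptimal [9]. For two mixed states, the projection that maximizes the mutual information generally differs from the one that minimizes the error probability [10], [11].

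In this work the mixture comes from the bit itself, which flips at random during the observation. This is the random telegraph signal of nonlinear filtering theory [12], and a basic model for reading out a two-level system. Estimating $X(t)$ from the light received up to time $t$ is called *filtering*. Estimating it with later light available as well is called *smoothing*. We determine the minimum error probability for both, assuming equal flip rates in the two directions and a pure state given the trajectory.

We allow time-varying parameters and any horizon, but the results are easiest to describe in the steady state. Let the flip rate be $\nu$, let the amplitudes be $s_\pm$, and put $r=|s_+-s_-|^2/(4\nu)$. Then $D$ equals $D_{\rm f}$ for filtering and $D_{\rm s}$ for smoothing, where
$$
D_{\rm f}^2=\frac{r}{1+r},\qquad
D_{\rm s}^2=\frac{\sqrt{2r}}{1+r}\exp\left\{\frac1\pi\int_0^{(r-1/r)/2}\frac{\arctan x}{x}\,dx\right\}.\tag{2}
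$$
The first value is attained by a local oscillator of constant magnitude, whose sign is reversed at each photon count. The same receiver minimizes the mean squared error and the conditional entropy of the current bit. Its error probability is asymptotic to $1/(4r)$ for large $r$, whereas fixed homodyne detection with the optimal classical filter gives order $(\log r)/r$ [12], [13]. Smoothing lowers the error by a further factor that tends to $1-2/\pi$, but $D_{\rm s}$ cannot be approached without quantum memory.

Earlier general limits on quantum tracking are bounds of Cramér-Rao type for continuous-valued signals [14], [15]. The exact result closest to ours concerns the identification of a single change point in a long sequence of pure states [16]. Here the number of changes is random and unbounded.

The filtering proof applies the convexity argument of [5] recursively, using the fact that a symmetric flip acts on the Bhattacharyya parameter through a convex function. For smoothing that argument is no longer tight. We observe instead that $\rho^+-\rho^-$ is a transfer matrix of the two-dimensional Ising model with one spin inserted. Kaufman's spinor method [17] reduces its trace norm to a determinant, which we evaluate by Jensen's formula.

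## II. Mathematical Background

### A. Objective functions

Let $p$ be the posterior probability of $X=1$ given a measurement outcome, and let $b(p)=\sqrt{p(1-p)}$. Following [5], an objective $g$ is *convex-admissible* if $g=\phi(b)$, where $\phi$ is convex and non-decreasing on $[0,1/2]$ and $\phi(0)=0$. We also take $\phi$ to be continuous. Examples are the error probability, the mean squared error $4b^2$, the entropy, and the Rényi entropies of order above one [5].

The next lemma is the convexity argument of [5]. For the error probability, its first claim is the Fuchs-van de Graaf inequality [18].

**Lemma 1.** *Suppose that every measurement satisfies $E[2b(p)]\ge\sqrt B$, and let $p^*=(1-\sqrt{1-B})/2$. Then $E[g(p)]\ge g(p^*)$ for every measurement and every convex-admissible $g$. A measurement with error probability at most $p^*+\epsilon$ satisfies $E[(b(p)-b(p^*))^2]\le\epsilon$.*

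*Proof.* The first claim is Jensen's inequality. The second is trivial for $B=1$. For $B<1$, expand the error probability $(1-\sqrt{1-4b^2})/2$ around $b(p^*)$. It is increasing in $b$, and its second derivative is at least $2$. ∎

We also use the theorem of Fuchs and Caves [19]: in finite dimension,
$$
\min_{\text{measurements}}E[b(p)]=\big\|\sqrt{\rho^+}\sqrt{\rho^-}\big\|_1 .\tag{3}
$$
Arbitrary outcome spaces are allowed, since the Bhattacharyya integral is an infimum over finite partitions. By (3), adjoining a system in a pure state $|s^X\rangle$ multiplies this minimum by $c=|\langle s^+|s^-\rangle|$.

For two pure states with overlap $c$ and prior $p_0$, the Helstrom measurement has error probability $(1-\sqrt{1-4c^2b(p_0)^2})/2$. Lemma 1 then recovers the property, emphasized in [5], that
$$
b(p)=c\,b(p_0)\quad\text{with probability one.}\tag{4}
$$

### B. Gaussian operators

The following formalism is standard [17], [20]. On $n$ qubits define
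$$
\gamma_{2k-1}=\sigma^x_1\cdots\sigma^x_{k-1}\sigma^z_k,\qquad
\gamma_{2k}=\sigma^x_1\cdots\sigma^x_{k-1}\sigma^y_k .
$$
These are anticommuting Hermitian involutions that generate all operators. The products $h_l=i\gamma_l\gamma_{l+1}$ are $h_{2k-1}=\sigma_k^x$ and $h_{2k}=\sigma_k^z\sigma_{k+1}^z$.

An invertible operator $A$ is *Gaussian* if $A\gamma_lA^{-1}=\sum_kR(A)_{kl}\gamma_k$ for some $2n\times2n$ matrix $R(A)$. This matrix determines $A$ up to a scalar, and
$$
R(AA')=R(A)R(A'),\qquad R(A)^TR(A)=I,\qquad R(A^*)=R(A)^* .
$$
Let $K_l$ have the entry $i$ at $(l,l+1)$, the entry $-i$ at $(l+1,l)$, and zeros elsewhere. The anticommutation relations give $R(e^{th_l})=e^{2tK_l}$ for complex $t$. In particular,
$$
R(I+ah_l)=(I-aK_l)^{-1}(I+aK_l),\qquad 0\le a<1.\tag{5}
$$

**Lemma 2.** *Let $\Delta$ be Hermitian and Gaussian, with $R=R(\Delta)$ and $N=|\det\Delta|^{1/2^n}$. Then*
$$
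\|\Delta\|_1^2=N^2\det(I+|R|),
$$
*and $\operatorname{sign}\Delta$ is Gaussian with matrix $\operatorname{sign}R$.*

*Proof.* Since $R$ is Hermitian and $R^T=R^{-1}$, the matrix $\log|R|$ is Hermitian and antisymmetric. Hence it equals $O(\sum_k\lambda_kK_{2k-1})O^T$, with $O$ real orthogonal and $\lambda_k$ real. Put $\gamma_l'=\sum_kO_{kl}\gamma_k$ and
$$
A=\exp\Big\{\tfrac i2\sum_k\lambda_k\gamma'_{2k-1}\gamma'_{2k}\Big\}.
$$
Then $A>0$, $\det A=1$ and $R(A^2)=R(\Delta^2)$, so $|\Delta|=NA$. Non-empty products of distinct pairs $\gamma'_{2k-1}\gamma'_{2k}$ are traceless. Therefore $(\operatorname{tr}A)^2=\prod_k4\cosh^2(\lambda_k/2)=\det(I+|R|)$. Finally, $R(\Delta|\Delta|^{-1})=R|R|^{-1}$. ∎

## III. Markov Sequences of Pure States

Let $X_1,\dots,X_n\in\{\pm1\}$ be a Markov chain with
$$
E[X_1]=\mu,\qquad \Pr(X_{k+1}=X_k\mid X_k)=\frac{1+\theta_k}2,\qquad 0\le\theta_k\le1 .
$$
The receiver is given $\bigotimes_k|s_k^{X_k}\rangle$, where $|\langle s_k^+|s_k^-\rangle|=c_k$. Each system may be regarded as a qubit.

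We start with filtering. The *greedy receiver* measures the systems in order. To system $k$ it applies the Helstrom measurement for the distribution of $X_k$ given the earlier outcomes. Define
$$
B_1=c_1^2(1-\mu^2),\qquad B_{k+1}=c_{k+1}^2\big(1-\theta_k^2+\theta_k^2B_k\big).\tag{6}
$$

**Theorem 1.** *Let $p$ be the posterior of $X_k$ after a measurement of the first $k$ systems. For every convex-admissible $g$, the minimum of $E[g(p)]$ over all such measurements is*
$$
g\left(\frac{1-\sqrt{1-B_k}}2\right).
$$
*The greedy receiver attains it for all $k$ and $g$ simultaneously.*

*Proof.* We show by induction that every measurement satisfies
$$
E[2b(p)]\ge\sqrt{B_k}.\tag{7}
$$
For $k=1$ this follows from (3). Take any measurement of the first $k$ systems, and let $p'$ be the resulting posterior of $X_{k+1}$. Then $2p'-1=\theta_k(2p-1)$, so
$$
2b(p')=\sqrt{1-\theta_k^2+\theta_k^2(2b(p))^2}.\tag{8}
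$$
The right side is convex and non-decreasing in $b(p)$. As in Mrs. Gerber's lemma [21], Jensen's inequality gives $E[2b(p')]\ge\sqrt{1-\theta_k^2+\theta_k^2B_k}$.

This holds for every measurement of the first $k$ systems. Given $X_{k+1}$, system $k+1$ is pure, so adjoining it multiplies the minimum (3) by $c_{k+1}$. This proves (7), and Lemma 1 gives the lower bound. For the greedy receiver, (4) and (8) give $2b(p)=\sqrt{B_k}$ with probability one. ∎

The posterior mean of the greedy receiver is $\pm\sqrt{1-B_k}$, so it needs to remember only a sign.

We turn to smoothing. Let $D_j$ be the quantity in (1) for deciding $X_j$ from all $n$ systems. Like the classical forward-backward algorithm [22], our formula combines two messages. Here they are rational functions of a complex variable $w$, and they do not depend on any outcomes. Put
$$
\mathcal M_af=\frac{1-a^2f}{1-wa^2f},
$$
and define
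$$
\begin{aligned}
f_1&=\mathcal M_{|\mu|}1,& f_{k+1}&=\mathcal M_{\theta_k}\mathcal M_{c_k}f_k,\\
\tilde f_n&=1,& \tilde f_k&=\mathcal M_{\theta_k}\mathcal M_{c_{k+1}}\tilde f_{k+1}.
\end{aligned}\tag{9}
$$
We write $\operatorname{Av}$ for the average over the unit circle.

**Theorem 2.**

1. *For all parameters and all $j$,*
$$
D_j^2=\exp\operatorname{Av}\log\big|1-c_j^2f_j(w)\tilde f_j(\bar w)\big| .\tag{10}
$$
2. *If $\mu=0$, an optimal receiver consists of at most $n(2n-1)$ gates, each acting on one qubit or two adjacent qubits, followed by the measurement of one qubit.*
3. *Suppose that $\mu=0$ and that all $c_k,\theta_k$ lie in $(0,1)$. Then a finite protocol of single-system operations and classical communication attains the bound if and only if $j\in\{1,n\}$. The systems may be visited in any order and more than once.*

At $w=0$, (9) reduces to (6) with $B_k=c_k^2f_k(0)$. For $j=n$, the mean value property turns (10) into $D_n^2=1-B_n$. Thus filtering uses one value of the forward message, while smoothing uses the whole function.

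To prepare the proof, suppose first that $\mu=0$ and that all the numbers
$$
(a_1,\dots,a_{2n-1})=(c_1,\theta_1,c_2,\dots,\theta_{n-1},c_n)
$$
lie in $(0,1)$. We may take $|s_k^x\rangle=(I+c_k\sigma_k^x)^{1/2}|x\rangle$, where $|{\pm1}\rangle$ is the eigenbasis of $\sigma^z$. Then
$$
\Delta=\rho^+-\rho^-=SV\sigma_j^zS,\qquad
S=\prod_k(I+c_kh_{2k-1})^{1/2},\qquad V=2^{-n}\prod_k(I+\theta_kh_{2k}).
$$
Here $V$ is the diagonal matrix of trajectory probabilities. All the factors are Gaussian, and
$$
R=R(\Delta)=R(S)R(V)JR(S),\qquad N^2=4^{-n}\prod_l(1-a_l^2).\tag{11}
$$
The matrix $J=R(\sigma_j^z)$ is diagonal, with entries $d_l=1$ for $l\le2j-1$ and $d_l=-1$ for $l\ge2j$. It commutes with $R(V)$.

Represent the messages as ratios $P/Q$ of polynomials. Start from $P=Q=1$, and let $\mathcal M_a$ act by
$$
(P,Q)\mapsto(Q-a^2P,\;Q-wa^2P).\tag{12}
$$
Let $f_j=P/Q$ and $\tilde f_j=\tilde P/\tilde Q$ be the results. The next two lemmas are proved in Appendix A.

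**Lemma 3.** *For parameters in $[0,1]$, every message has modulus at most $1$ on the closed unit disc. The polynomials $Q,\tilde Q$ equal $1$ at the origin and have no zeros in the open disc.*

**Lemma 4.** *In the setting of (11), let $|\tau|=1$ and $w=\tau^{-2}$. Then*
$$
N^2\big|\det\big((1+\tau)I-(1-\tau)R\big)\big|
=\big|Q(w)\tilde Q(\bar w)-c_j^2P(w)\tilde P(\bar w)\big| .
$$

*Proof of Theorem 2.* For a real eigenvalue $z$ of $R$, Jensen's formula in the variable $\tau$ gives
$$
\operatorname{Av}\log|(1+\tau)-(1-\tau)z|=\log\max(|1+z|,|1-z|)=\log(1+|z|).
$$
Lemmas 2 and 4 therefore yield
$$
D_j^2=\exp\operatorname{Av}\log\big|Q(w)\tilde Q(\bar w)-c_j^2P(w)\tilde P(\bar w)\big| .
$$
The right side is the Mahler measure of a Laurent polynomial of bounded degree, so it is continuous in the coefficients. Hence the identity extends to all $a_l\in[0,1]$. By Lemma 3, $\operatorname{Av}\log|Q|=\operatorname{Av}\log|\tilde Q|=0$. This gives (10) for $\mu=0$.

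For general $\mu$, prepend an unbiased symbol $X_0$ with $c_0=0$ and $\theta_0=|\mu|$. Its system reveals $X_0$ and leaves a problem with initial mean $\pm|\mu|$. These two problems have the same $D_j$, as conjugation by $\prod_k\sigma_k^x$ shows. The forward message of the extended chain at site $1$ is $\mathcal M_{|\mu|}1$. This proves part 1.

For part 2, return to (11). The optimal observable is $U=\operatorname{sign}\Delta$. The matrix $R(U)=\operatorname{sign}R$ is both unitary and orthogonal, hence real. By (11) it has the inertia of $J$, so it equals $OJO^T$ for some $O\in SO(2n)$. Factor $O$ into $n(2n-1)$ rotations of adjacent coordinates. Each rotation is the matrix of a gate $e^{i\varphi h_l}$, and the product $W$ of these gates satisfies $U=\pm W\sigma_j^zW^*$. Boundary values of the parameters follow by compactness of the set of angles.

In part 3, the case $j=n$ is Theorem 1, and $j=1$ is Theorem 1 for the reversed chain. The interior symbols are treated in Appendix B. ∎

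## IV. Coherent States: Tracking a Telegraph Signal

Let $X(t)\in\{\pm1\}$, $0\le t\le T$, be a Markov process with $E[X(0)]=\mu$ that flips at rate $\nu(t)$ in either direction. The received light is coherent, with waveform $s_{X(t)}(t)$. We assume that $\nu$ and $s_\pm$ are continuous, and put $\Gamma=|s_+-s_-|^2$. After a known displacement and phase shift, the waveform is $\alpha(t)X(t)$ with $\alpha=\sqrt\Gamma/2$.

We use the usual ideal model [2], [5]. Coherent states with waveforms $s,s'$ have squared overlap $\exp\{-\int|s-s'|^2\}$. A Dolinar-type receiver adds a local signal $\ell(t)$ that depends on earlier counts, and then counts photons with intensity $|s(t)+\ell(t)|^2$.

Let $B$ solve the linear equation
$$
B'=-\Gamma B+4\nu(1-B),\qquad B(0)=1-\mu^2,\tag{13}
$$
and put $m(t)=\sqrt{1-B(t)}$. For $\mu\ne0$, $m$ is bounded away from zero on $[0,T]$. The *toggle receiver* stores an estimate $\hat X$, initially $\operatorname{sign}\mu$, reverses it at every count, and uses the local signal
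$$
\ell(t)=-\frac{\alpha(t)}{m(t)}\,\hat X(t^-).\tag{14}
$$
For $\nu=0$ this is Dolinar's receiver. Our analysis of it follows the one given for that case in [23]. One-bit switching of a local oscillator also appears in [24], where it serves to track the pure state of a fully monitored qubit.

For $|w|=1$, $w\ne1$, let $f(t,w)$ solve the Riccati equation
$$
\partial_tf=-\Gamma f+4\nu\,\frac{(1-f)(1-wf)}{1-w},\qquad f(0,w)=\frac{1-\mu^2}{1-w\mu^2}.\tag{15}
$$
Let $\tilde f$ solve the same equation with $-\partial_t$ in place of $\partial_t$, and with $\tilde f(T,w)=1$. The proof below shows that both solutions exist and stay in the closed unit disc.

**Theorem 3.**

1. *Let $p$ be the posterior of $X(t)$ after a measurement of the light in $[0,t]$. For every convex-admissible $g$, the infimum of $E[g(p)]$ over all such measurements is $g\big((1-m(t))/2\big)$. If $\mu\ne0$, the toggle receiver attains it for all $t$ and $g$ simultaneously. If $\mu=0$, it is approached by the toggle receiver designed for a mean $\mu'\downarrow0$.*
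2. *For deciding $X(t)$ from the light in $[0,T]$, the quantity $D$ in (1) satisfies*
$$
D^2=\exp\operatorname{Av}\log\big|1-f(t,w)\tilde f(t,\bar w)\big| .\tag{16}
$$

*Proof. Discretization.* Take a grid $0=t_1<\dots<t_n=T$ of mesh $\delta$, with $t_j=t$. Let system $k$ be the light in $[t_k,t_{k+1})$ for $k<j$, and the light in $(t_{k-1},t_k]$ for $k>j$. Let system $j$ be an auxiliary pure encoding of $X(t)$ with overlap $c$. The original problem corresponds to $c=1$.

Replace $X(\cdot)$ by $X(t_k)$ on the $k$th interval. Coherent states differ in trace norm by at most $2(\int|s-s'|^2)^{1/2}$. The replacement therefore changes $\rho^\pm$ by at most $2(\delta T\max\Gamma\max\nu)^{1/2}$. The new model is that of Section III. For $k<j$ its parameters are
$$
c_k^2=\exp\Big\{-\int_{t_k}^{t_{k+1}}\Gamma\Big\},\qquad
\theta_k^2=\exp\Big\{-4\int_{t_k}^{t_{k+1}}\nu\Big\},
$$
and those to the right of $t$ are analogous.

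*Filtering.* Take $T=t$ and $c=1$. The recursion (6) converges to (13). For a fixed measurement, $E[b(p)]$ is the Bhattacharyya integral of the two weighted outcome laws, so it is continuous in $\rho^\pm$. Thus (7) gives $E[2b(p)]\ge\sqrt{B(t)}$, and Lemma 1 gives the lower bound.

Under (14), the product $Z=X\hat X$ is a two-state Markov process that flips at rate $\nu+\alpha^2(1/m-Z)^2$. Hence
$$
\frac d{dt}E[Z]=\frac{4\alpha^2}m-2\Big(\nu+\alpha^2+\frac{\alpha^2}{m^2}\Big)E[Z].\tag{17}
$$
By (13), $m'=2\alpha^2/m-2(\nu+\alpha^2)m$. So $m$ solves (17) with the same initial value $|\mu|$, and the error probability is $(1-m(t))/2$. Lemma 1 now shows that $b(p)$ is deterministic, which gives optimality for every $g$.

If $\mu=0$, use the receiver designed for $\mu'>0$. Equation (17) does not increase differences between initial values, so the error probability exceeds the optimum by at most $\mu'/2$. Apply Lemma 1 and the continuity of $\phi$.

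*Smoothing.* With $u=c_k^2f_k$, one step of (9) reads
$$
f_{k+1}=u+\frac{(1-\theta_k^2)(1-u)(1-wu)}{1-w+w(1-\theta_k^2)(1-u)} .
$$
For fixed $w\ne1$ this is a consistent Euler-type scheme for (15). Its iterates stay in the unit disc by Lemma 3, and the vector field is Lipschitz there. The iterates thus converge to a solution that stays in the disc. The same holds for $\tilde f$.

Let $D^{(c)}$ be the trace norm with the auxiliary system present. For $c<1$ the logarithm in (10) is uniformly bounded, so
$$
(D^{(c)})^2=\exp\operatorname{Av}\log\big|1-c^2f(t,w)\tilde f(t,\bar w)\big|,
\qquad |D^{(c)}-D|\le2\sqrt{1-c^2}.\tag{18}
$$
The inequality follows by replacing one auxiliary state by the other. For $|\zeta|\le1$, the ratio $|1-c^2\zeta|/c$ decreases as $c\uparrow1$. Monotone convergence now gives (16). ∎

For constant parameters the limits are explicit. We say that a receiver has *no quantum memory* if, for any division of time into intervals, it can be realized by measuring the intervals in order, with each measurement chosen according to the earlier outcomes. Dolinar-type and adaptive homodyne receivers have this property.

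**Theorem 4.** *Let $\Gamma,\nu>0$ be constant, and let $r=\Gamma/(4\nu)$.*

1. *For filtering, $D\to D_{\rm f}$ as $t\to\infty$, with $D_{\rm f}$ given by (2). The toggle receiver with $m(t)$ replaced by the constant $D_{\rm f}$ attains this limit.*
2. *For smoothing, $D\to D_{\rm s}$ as $t\to\infty$ and $T-t\to\infty$, with $D_{\rm s}$ given by (2).*
3. *For deciding $X(0)$ with $|\mu|<1$, the limit of $D$ as $T\to\infty$ satisfies*
$$
\frac1{1-D^2}=\frac1{1-\mu^2}+r .\tag{19}
$$
4. *There is $\eta=\eta(r)>0$ such that, for $\mu=0$ and all $t\le T$, every receiver with no quantum memory decides $X(t)$ with error probability at least $(1-D_{\rm s})/2+\eta$.*

Part 1 follows from the equilibria of (13) and (17). Parts 2 and 3 are proved in Appendix C, and part 4 in Appendix D.

Equation (19) is the quantum limit for reading out a bit that relaxes symmetrically during the readout. As an example of (2), at $r=1$ the filtering error is $(1-2^{-1/2})/2\approx0.146$, and the smoothing error is $(1-2^{-1/4})/2\approx0.080$.

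## V. Conclusion

The optimality of Dolinar-type detection extends to a natural family of mixed states of infinite rank, those produced by a symmetric telegraph signal. Feedback and one classical bit suffice to track the present value of the signal at the quantum limit. The minimum error probability for a past value can also be computed exactly, but in the steady state approaching it requires quantum memory.

Both solutions use the symmetry of the flips. Unequal rates invalidate (8) and put a magnetic field into the Ising model, and we leave that case open. We have also not determined the smoothing optimum for objectives such as the entropy, or the best smoother without quantum memory.

## Appendix A: The Messages

*Proof of Lemma 3.* Write a point $w\ne1$ of the unit circle as $\tau^{-2}$, with $|\tau|=1$ and $\operatorname{Im}\tau>0$. In the coordinate $\zeta=f/\tau$, the map $\mathcal M_a$ is multiplication by $a^2$ followed by $\zeta\mapsto(1-\tau\zeta)/(\tau-\zeta)$. Both maps preserve the closed lower half of the unit disc, because
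$$
|\tau-\zeta|^2-|1-\tau\zeta|^2=-4\operatorname{Im}\tau\operatorname{Im}\zeta,\qquad
\operatorname{Im}\big[(1-\tau\zeta)(\bar\tau-\bar\zeta)\big]=-(1-|\zeta|^2)\operatorname{Im}\tau .
$$
The initial point $1/\tau$ lies in this half-disc. So all messages, including those between the two maps in (9), are bounded by $1$ on the circle.

Now use induction. If $|f|\le1$ on the disc, the next denominator $Q(1-wa^2f)$ has no zeros in the open disc, and it equals $1$ at the origin. The next message is rational, has no poles in the open disc, and is bounded by $1$ on the circle. The maximum principle completes the step. ∎

*Proof of Lemma 4.* The matrix $R$ is similar to $R(S^2)R(V)J$. Put $C=\sum_kc_kK_{2k-1}$ and $\Theta=\sum_k\theta_kK_{2k}$. By (5), the eigenvalue equations $v=R(V)Ju$ and $R(S^2)v=zu$ are equivalent to
$$
v-Ju=\Theta(v+Ju),\qquad zu-v=C(zu+v).\tag{20}
$$
Take $z\ne0$. To each index $l$ attach a *bond pair* $(v_l-d_lu_l,\,v_l+d_lu_l)^T$ and a *site pair* $(zu_l-v_l,\,zu_l+v_l)^T$. Define
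$$
L(z)=\frac12\begin{pmatrix}-(z+1)&z-1\\-(z-1)&z+1\end{pmatrix},\qquad
A_l=\begin{pmatrix}0&a_l^2\\1&0\end{pmatrix}.
$$
The matrix $L(d_lz)$ maps the bond pair to the site pair. Since $L(z)^2=zI$, it also maps back, up to a nonzero scalar.

Equations (20) say that the bond pairs at $1$ and $2n$ are multiples of $(0,1)^T$. They also link the pairs $x$ at $l$ and $x'$ at $l+1$ by
$$
x_1=ia_lx_2',\qquad x_1'=-ia_lx_2,\tag{21}
$$
using site pairs for odd $l$ and bond pairs for even $l$. Thus each of $x,x'$ is a fixed nonzero multiple of $A_l$ times the other. Propagating from both ends, the site pairs at $2j-1$ and $2j$ are multiples of
$$
x=L(z)A_{2j-2}\cdots L(z)A_1L(z)\binom01,\qquad
\tilde x=L(-z)A_{2j}\cdots L(-z)A_{2n-1}L(-z)\binom01 .
$$
What remains is (21) at $l=2j-1$. This is a nonzero $2\times2$ linear system for the two multiples, with determinant
$$
\Phi(z)=x_1\tilde x_1-c_j^2x_2\tilde x_2 .
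$$
Consequently each eigenvalue of $R$ is a root of $\Phi$ and has a one-dimensional eigenspace. Since $R$ is Hermitian and invertible, this gives $2n$ distinct roots.

The polynomial $\Phi$ has degree at most $2n$. The leading term of $L(z)$ is $(z/2)(1,1)^T(-1,1)$, and $(-1,1)A_l(1,1)^T=1-a_l^2$. By (11), the coefficient of $z^{2n}$ is $-N^2$. Therefore
$$
\Phi(z)=-N^2\det(zI-R).\tag{22}
$$

Now put $z=(1+\tau)/(1-\tau)$. Then
$$
(1-\tau)L(z)=\hat L(\tau):=\begin{pmatrix}-1&\tau\\-\tau&1\end{pmatrix},\qquad
(1-\tau)L(-z)=-\tau\hat L(1/\tau).
$$
We have $\hat L(\tau)(0,1)^T=(\tau,1)^T$. Moreover, $\hat L(\tau)A_l$ maps $(\tau Q,P)^T$ to $\tau(\tau Q',P')^T$, where $(P',Q')$ is the update (12) with $a=a_l$. Hence, for $|\tau|=1$ and up to scalars of modulus one,
$$
(1-\tau)^{2j-1}x=\binom{\tau Q(w)}{P(w)},\qquad
(1-\tau)^{2n-2j+1}\tilde x=\binom{\tau^{-1}\tilde Q(\bar w)}{\tilde P(\bar w)} .
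$$
Substituting in (22) proves the lemma for $\tau\ne1$, and continuity covers $\tau=1$. ∎

## Appendix B: Local Measurement of an Interior Symbol

We complete part 3 of Theorem 2. Let $1<j<n$, $U=\operatorname{sign}\Delta$ and $\Sigma=\operatorname{sign}R$. We first show that
$$
\Sigma_{l,l+2}\ne0\qquad(1\le l\le2n-2).\tag{23}
$$

The matrix $(R+R^{-1})/2$ is the entrywise real part of $R$, and its sign is $\Sigma$. By (11), $R_{kl}$ vanishes for $|k-l|>3$, is real for even $k-l$, and is imaginary for odd $k-l$. So the real part splits into two tridiagonal blocks, on the odd and the even indices.

Each entry $R_{l,l+2}$ is a single product of three nonzero entries of $R(S)$, $R(V)J$ and $R(S)$. Both blocks are therefore irreducible. Since $R(V)>0$ and $1<j<n$, we have $R_{ll}>0$ for $l=1,2$ and $R_{ll}<0$ for $l=2n-1,2n$. Both blocks are therefore indefinite.

Let $H$ be one block, let $\Sigma'=\operatorname{sign}H$, and suppose that $\Sigma'_{k,k+1}=0$. Obtain $H_0$ by setting the entries $(k,k+1)$ and $(k+1,k)$ of $H$ to zero. This is a pinching, so
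$$
\|H_0\|_1\le\|H\|_1=\operatorname{tr}\Sigma'H=\operatorname{tr}\Sigma'H_0 .
$$
As $\Sigma'$ is unitary, it follows that $\Sigma'H_0\ge0$. Thus $\Sigma'$ commutes with $H_0$, and hence with $H-H_0$.

The range of $H-H_0$ is the plane spanned by the basis vectors $e_k,e_{k+1}$. On this plane $\Sigma'$ is diagonal and commutes with the swap, so it is scalar. An eigenspace of $\Sigma'$ is $H$-invariant, and by irreducibility one that contains $e_k,e_{k+1}$ is the whole space. This contradicts indefiniteness and proves (23).

Suppose now that a finite local protocol is optimal. Since $\Delta$ is invertible, the optimal decision effects are exactly $(I\pm U)/2$. The effect of each complete record is dominated by one of these projections, so it commutes with $U$. The same holds for partial records, whose effects are sums of these. Every record has a product effect, and each round changes one factor. A shortest record with a non-scalar effect thus gives a non-scalar Hermitian operator on a single qubit $k$ that commutes with $U$.

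The matrix $U$ is real and anticommutes with $\prod_k\sigma_k^x$. Using these two symmetries to separate the Pauli components, we find a Pauli operator $\sigma$ on qubit $k$ that commutes with $U$. Then $R(\sigma)$ is a diagonal sign matrix commuting with $\Sigma$. By (23), its pair of entries at the indices $(2k'-1,2k')$ must be the same for all sites $k'$.

This is false. For $\sigma_k^x$ the pair is $(-,-)$ at $k$ and $(+,+)$ elsewhere. For $\sigma_k^y$ and $\sigma_k^z$ the two signs differ at $k$ and agree at every other site. ∎

## Appendix C: The Steady State

We prove parts 2 and 3 of Theorem 4. The inequality in (18) is uniform in $t$ and $T$. We may therefore take the long-time limit with $c<1$, by bounded convergence, and then let $c\uparrow1$.

*The fixed point.* The equilibria of (15) solve
$$
(1-F)(1-wF)=r(1-w)F.\tag{24}
$$
Put $w=e^{2i\psi}$ with $0<\psi<\pi$, and $\zeta=e^{i\psi}F$. Then (24) becomes
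$$
\zeta+\zeta^{-1}=2\cos\psi-2ir\sin\psi .\tag{25}
$$
The right side has negative imaginary part. So exactly one root has $|\zeta|<1$, and that root has $\operatorname{Im}\zeta>0$. Let $F$ be the corresponding equilibrium, and let $F_2$ be the other one, which lies outside the closed disc.

Along (15), the ratio $(f-F)/(f-F_2)$ evolves exponentially with exponent $2i\nu(\zeta-\zeta^{-1})/\sin\psi$. This has negative real part, so both messages converge to $F$. Explicitly,
$$
F(w)=\frac2{1+w+r(1-w)+\sqrt{1-w}\,\sqrt{(1+r)^2-(1-r)^2w}},\tag{26}
$$
with principal square roots. Indeed, (26) solves (24), is analytic in the open disc and continuous on the closed disc, and is the smaller root at $w=-1$. By continuity it is the smaller root on the whole circle except at $w=1$, where $F=1$. In particular $|F|\le1$ on the disc, and $F(\bar w)=\overline{F(w)}$.

*Smoothing.* Write $|F|=e^{-\xi(\psi)}$. The limit of $\log D^2$ is
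$$
\Lambda(r)=\frac2\pi\int_0^{\pi/2}\log\big(1-e^{-2\xi(\psi)}\big)\,d\psi
=-\frac2\pi\int_0^\infty(\coth x-1)\,\Psi(x,r)\,dx,
$$
where $\Psi(x,r)$ is the measure of $\{\psi\in(0,\pi/2):\xi(\psi)\le x\}$. By (25),
$$
\frac{\cos^2\psi}{\cosh^2\xi}+\frac{r^2\sin^2\psi}{\sinh^2\xi}=1 .
$$
Hence $\Psi=\pi/2$ for $\sinh x\ge r$, and otherwise
$$
\Psi=\arctan\frac{\sinh^2x}{\cosh x\,\sqrt{r^2-\sinh^2x}} .
$$
This is $O(x^2)$ near zero, so $\Lambda$ is finite. It decreases to zero as $r\to\infty$, so $\Lambda(r)\to0$.

The function $\Psi$ is monotone and locally absolutely continuous in $r$. Tonelli's theorem thus shows that $\Lambda$ is locally absolutely continuous and may be differentiated under the integral. Substituting $\sinh x=r\sin\omega$ gives
$$
\Lambda'(r)=\frac2{\pi r}\int_0^{\pi/2}
\frac{r\sin\omega\sqrt{1+r^2\sin^2\omega}-r^2\sin^2\omega}{\cos^2\omega+r^2\sin^2\omega}\,d\omega .
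$$
The term with numerator $r^2\sin^2\omega$ integrates to $\pi r/(2+2r)$. In the other term substitute $q=r\cos\omega/\sqrt{1+r^2\sin^2\omega}$. For $r\ne1$ it becomes
$$
r^2(1+r^2)\int_0^r\frac{dq}{(r^4+q^2)(1+q^2)}=\frac{\arctan(1/r)-r^2\arctan r}{1-r^2}.
$$
Let $\chi=(r-1/r)/2$, so that $\arctan\chi=2\arctan r-\pi/2$. Collecting terms,
$$
\Lambda'(r)=\frac1{2r}-\frac1{1+r}+\frac1\pi\,\frac{\arctan\chi}{\chi}\,\frac{d\chi}{dr}.
$$
This is the derivative of $\log D_{\rm s}^2$ in (2). That function also vanishes at infinity, because $\int_0^\chi x^{-1}\arctan x\,dx=(\pi/2)\log\chi+O(1/\chi)$. Part 2 follows.

*The initial value.* Let $0<\mu^2<1$, $y=1-\mu^2$ and $v=\bar w$. On the circle,
$$
\big|1-c^2f(0,w)F(v)\big|=\frac{|H_c(v)|}{|v-\mu^2|},\qquad H_c(v)=v-\mu^2-c^2y\,vF(v).
$$
For $c<1$ we have $|c^2yvF|<|v-\mu^2|$ on the circle. By Rouché's theorem, $H_c$ has exactly one zero $v_c$ in the disc. It lies in $(0,1)$, since $H_c(0)<0<H_c(1)$. Jensen's formula shows that $(D^{(c)})^2\to\mu^2/v_c$.

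By (26), $1-F(v)\sim\sqrt{r(1-v)}$ as $v\uparrow1$. Hence $H_c\ge H_1>0$ at some fixed point of $(0,1)$. As $c\uparrow1$, every limit point $v$ of $v_c$ is therefore a zero of $H_1$ with $v<1$. At such a zero,
$$
\frac{\mu^2}v=1-yF,\qquad 1-v=\frac{y(1-F)}{1-yF},\qquad 1-vF=\frac{1-F}{1-yF}.
$$
Here $F\ne1$, and substitution in (24) gives $F=1/(1+ry)$. The limit of $D^2$ is thus $1-y/(1+ry)$, which is (19). The case $\mu=0$ follows because $D$ is Lipschitz in $\mu$, uniformly in $T$. ∎

## Appendix D: Receivers Without Quantum Memory

We prove part 4 of Theorem 4. The idea is that measuring a short interval after $t$ separately from the later light incurs a loss proportional to its length.

For $|m|\le1$ put
$$
y=1-m^2,\qquad Y=1+ry,\qquad G(m)=\sqrt{1-y/Y},
$$
and put $G(m)=|m|$ for $|m|>1$. On $[-1,1]$,
$$
G'(m)=\frac m{GY^2},\qquad G-mG'=\frac{ry(Y+m^2)}{GY^2}.\tag{27}
$$
In particular, $G'$ is Lipschitz on the real line.

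Fix a small $u>0$. We may assume that $T\ge t+u$, since a receiver can ignore additional light. All error terms below are uniform in $t$, $T$ and the receiver.

Write the states of the light after $t+u$, given $X(t+u)=\pm1$, as $\varrho\pm\varrho'$. For every real $m$,
$$
\|m\varrho+\varrho'\|_1\le G(m).\tag{28}
$$
For $|m|<1$ this follows from (19), because $D$ increases with the horizon. For $|m|\ge1$ the operator is semidefinite and has trace $m$.

Replace the light in $(t,t+u]$ by the coherent state that corresponds to the constant value $X(t)$. A flip occurs in this interval with probability at most $\nu u$, and the state then changes by at most $2\sqrt{\Gamma u}$. The total change is $O(u^{3/2})$. In the modified model, the three intervals cut at $t$ and $t+u$ are independent given $X(t)$.

Let $m$ and $m_1$ be the posterior means of $X(t)$ after the first and the second interval, and define $y_1,Y_1$ from $m_1$. Given $X(t)=\pm1$, the third interval has state $\varrho\pm\theta\varrho'$, where $\theta=e^{-2\nu u}$. By (28), the final decision satisfies
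$$
E[X(t)\hat X]\le E[\theta G(m_1/\theta)]+O(u^{3/2}).\tag{29}
$$

Condition on the first outcome. Then $E[m_1]=m$, and (3) gives $E[\sqrt{y_1}]\ge e^{-\Gamma u/2}\sqrt y$. Consequently
$$
\kappa=(m_1-m)^2+(\sqrt{y_1}-\sqrt y)^2\qquad\text{satisfies}\qquad E[\kappa]\le\Gamma uy .\tag{30}
$$
In particular $E|m_1-m|=O(\sqrt u)$. Expanding in $\theta$ and using (27),
$$
E[\theta G(m_1/\theta)]=E[G(m_1)]-\frac{\Gamma u\,y(Y+m^2)}{2G(m)Y^2}+O(u^{3/2}).\tag{31}
$$

It remains to bound $E[G(m_1)]$. Direct calculation gives
$$
Y^2\big(G(m_1)^2-G(m)^2\big)=2m(m_1-m)+(m_1-m)^2+\frac{r(y-y_1)^2}{Y_1}.
$$
By Cauchy-Schwarz, $r(\sqrt y+\sqrt{y_1})^2\le YY_1$. So the last term is at most $Y(\sqrt y-\sqrt{y_1})^2$, and the right side is at most
$$
2m(m_1-m)+Y\kappa-ry(m_1-m)^2 .
$$
Write $m=\sin\omega$ and $m_1=\sin\omega_1$, with angles in $[-\pi/2,\pi/2]$. Then
$$
(m_1-m)^2=\kappa\cos^2\frac{\omega+\omega_1}2\ge\kappa\,\frac{1-|m|}2\ge\frac{\kappa y}4 .
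$$
Now use $G(m_1)-G(m)\le\big(G(m_1)^2-G(m)^2\big)/(2G(m))$ together with (30). This gives
$$
E[G(m_1)]\le G(m)+\frac{\Gamma u\,y(Y-ry^2/4)}{2G(m)Y^2}.
$$
Combining this with (31), and using $G\le1$ and $Y\le1+r$,
$$
E[\theta G(m_1/\theta)]\le G(m)-\frac{\Gamma u\,ry^3}{8(1+r)^2}+O(u^{3/2}).
$$

Finally, average over the first outcome. By stationarity, no finite window gives a value of $D$ above $D_{\rm s}$. Following the first measurement by an optimal measurement of an arbitrarily long future therefore shows, by (19), that $E[G(m)]\le D_{\rm s}$. The proof of Theorem 3 gives $E[\sqrt y]\ge\sqrt{B(t)}\ge(1+r)^{-1/2}$, so $E[y^3]\ge(1+r)^{-3}$. Thus (29) becomes
$$
E[X(t)\hat X]\le D_{\rm s}-\frac{\Gamma u\,r}{8(1+r)^5}+O(u^{3/2}).
$$
A sufficiently small fixed $u$ gives a positive gap. Rescaling time shows that the gap can be taken to depend only on $r$. ∎

## References

[1] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

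[2] S. J. Dolinar, "An optimum receiver for the binary coherent state quantum channel," *MIT RLE Quarterly Progress Report* 111, 1973.

[3] A. Acín, E. Bagan, M. Baig, Ll. Masanes and R. Muñoz-Tapia, "Multiple-copy two-state discrimination with individual measurements," *Phys. Rev. A* 71, 032338, 2005.

[4] S. Brandsen, M. Lian, K. D. Stubbs, N. Rengaswamy and H. D. Pfister, "Adaptive procedures for discriminating between arbitrary tensor-product quantum states," arXiv:1912.05087.

[5] I. Katz, A. Samorodnitsky and Y. Kochman, "Optimal discrimination between two pure states and Dolinar-type coherent-state detection," *IEEE Trans. Inf. Theory* 70, 2701, 2024; arXiv:2311.02366.

[6] J. Calsamiglia, J. I. de Vicente, R. Muñoz-Tapia and E. Bagan, "Local discrimination of mixed states," arXiv:1004.5522.

[7] K. Nakahira, K. Kato and T. S. Usuda, "Optimal discrimination of optical coherent states cannot always be realized by interfering with coherent light, photon counting, and feedback," arXiv:1706.02125.

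[8] J. M. Renes, "Belief propagation decoding of quantum channels by passing quantum messages," *New J. Phys.* 19, 072001, 2017.

[9] S. Brandsen, A. Mandal and H. D. Pfister, "Belief propagation with quantum messages for symmetric classical-quantum channels," arXiv:2207.04984.

[10] S. Jo, "Shor's conjecture is true: Projective measurements suffice for binary accessible information," arXiv:2609.19003.

[11] J. Wang, Q. Wang, P. Hou and K. Chen, "Information-optimal quantum measurements: Posterior algebra and the limits of orthogonal readout," arXiv:2609.27992.

[12] W. M. Wonham, "Some applications of stochastic differential equations to optimal nonlinear filtering," *SIAM J. Control* 2, 347–369, 1964.

[13] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.* 63, 1–10, 1996.

[14] M. Tsang, H. M. Wiseman and C. M. Caves, "Fundamental quantum limit to waveform estimation," *Phys. Rev. Lett.* 106, 090401, 2011.

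[15] "Ultimate limits for tracking stochastic signals with noisy quantum probes," arXiv:2612.37266.

[16] G. Sentís, E. Bagan, J. Calsamiglia, G. Chiribella and R. Muñoz-Tapia, "Quantum change point," *Phys. Rev. Lett.* 117, 150502, 2016.

[17] B. Kaufman, "Crystal statistics. II. Partition function evaluated by spinor analysis," *Phys. Rev.* 76, 1232, 1949.

[18] C. A. Fuchs and J. van de Graaf, "Cryptographic distinguishability measures for quantum-mechanical states," *IEEE Trans. Inf. Theory* 45, 1216–1227, 1999.

[19] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Syst. Inf. Dyn.* 3, 345–356, 1995.

[20] R. Jozsa and A. Miyake, "Matchgates and classical simulation of quantum circuits," *Proc. R. Soc. A* 464, 3089–3106, 2008.

[21] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory* 19, 769–772, 1973.

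[22] L. R. Bahl, J. Cocke, F. Jelinek and J. Raviv, "Optimal decoding of linear codes for minimizing symbol error rate," *IEEE Trans. Inf. Theory* 20, 284–287, 1974.

[23] A. Assalini, N. Dalla Pozza and G. Pierobon, "Revisiting the Dolinar receiver through multiple-copy state discrimination theory," arXiv:1107.5452.

[24] R. I. Karasik and H. M. Wiseman, "How many bits does it take to track an open quantum system?" *Phys. Rev. Lett.* 106, 020406, 2011.
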